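# APPROXIMATE INVERSES OF NONSYMMETRIC MATRICES FROM ONE GMRES SOLVE WITH A RANDOM RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual polynomial of GMRES is often reused as a preconditioner or for further right-hand sides. For a nonnormal matrix, it can be exponentially large at the matrix while the residual is exponentially small. We show that the Krylov subspace contains what is needed to correct this. Let $A$ be any nonsingular matrix, and let $d$ steps of GMRES with a standard Gaussian right-hand side give the residual $r$. Applying the polynomial and then one projection over the old subspace defines a matrix $M$ with $\|I-AM\|_F\le 800(d+1)\|r\|/\delta$, with probability at least $1-\delta$. The factor is independent of the order, condition number, and eigenvectors of $A$, and its linear growth in $d$ is necessary. Two further results need no projection. The square of any residual polynomial, including that of implicitly restarted GMRES, is bounded in terms of its norm, its degree, and its residual on the random vector. Also, the Hessenberg matrix determines a polynomial that is nearly ideal for small perturbations of $A$, with polynomial losses in the norm and in the perturbation size. All results assume exact arithmetic.

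**Key words.** GMRES, polynomial preconditioning, multiple right-hand sides, implicit restarting, nonnormal matrices, pseudospectra

**AMS subject classifications.** 65F10, 65F15, 15A60

## 1. Introduction.

GMRES [15] is a standard method for large nonsymmetric systems of linear equations. It adapts to the matrix without being given spectral information, but it pays for this with orthogonalization. A run of $d$ steps needs about $d^2/2$ inner products. When there are many right-hand sides, or when the method is restarted, it is natural to try to reuse what has been learned.

A run leaves behind a polynomial and a subspace. At the end of his paper on implicitly restarted GMRES, Morgan [12] points to both: the polynomial may serve as a preconditioner, and the subspace may be used to deflate later systems. Both uses have been developed, and both often work well. However, the polynomial has been fitted to a single vector. To our knowledge, the existing guarantees that carry it over to other vectors depend on the eigenvectors of the matrix. They say little in the highly nonnormal case.

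We give a guarantee that holds for every matrix. Let $g$ be a standard Gaussian vector, and let $P$ be the orthogonal projector onto $Span\{Ag,A^2g,\ldots,A^dg\}$. Our main result is that with probability at least $1-\delta$,

$$\|(I-P)p(A)\|_F\le \frac{800(d+1)}{\delta}\,\|p(A)g\| \tag{1.1}$$

for all polynomials $p$ of degree at most $d$ simultaneously. So a polynomial that is small on $g$ is small on the whole space, apart from an error lying in a subspace where the solutions are already known. Once GMRES has solved one random system accurately enough, every other system can be solved with $d$ matrix-vector products and $d+1$ inner products.

We also consider what can be done without the subspace. Applying a polynomial twice is enough, provided its norm at $A$ is well below the reciprocal of its residual. Alternatively, the least squares problem in GMRES can be replaced by a small convex problem. The resulting polynomial is compared with the best one of the same degree for all perturbations of $A$ of size $\varepsilon$. It is within a factor polynomial in $n$, $d$, $1/\delta$, and $\|A\|/\varepsilon$, for perturbations that are smaller by a factor of order $d\sqrt n/\delta$. Here $n$ is the order of $A$. All of these results use a random starting vector and exact arithmetic.

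Section 2 reviews the methods, and section 3 discusses earlier work on reusing the polynomial. The main result is proved in section 4. Section 5 treats the polynomial without a projection. Section 6 has an example showing that the projection and the factor $d$ in (1.1) are both needed. Eigenvalue estimates are considered in section 7.

## 2. Background on related methods.

Let $A$ be a nonsingular complex $n\times n$ matrix. Unmarked norms are 2-norms, and $\mathcal P_d$ is the set of polynomials of degree at most $d$. The vector $g$ has independent standard Gaussian entries, either all real or all complex, with $\mathbb E|g_i|^2=1$. In both cases $\mathbb E\|Fg\|^2=\|F\|_F^2$ for any fixed matrix $F$. The degree $d\ge1$ and the probability $\delta\in(0,1)$ are fixed before $g$ is drawn.

**2.1. Arnoldi and GMRES.** Let $\mathcal K_d(g)=Span\{g,Ag,\ldots,A^{d-1}g\}$. Starting from $v_1=g/\|g\|$, the Arnoldi iteration gives

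$$AV_d=V_{d+1}\bar H_d, \tag{2.1}$$

where the columns of $V_d$ are an orthonormal basis for $\mathcal K_d(g)$ and $\bar H_d$ is $(d+1)\times d$. When using this notation, we take $d$ less than the degree of the minimal polynomial of $A$. Then breakdown has probability zero.

The GMRES residual is $r=\pi(A)g$, where $\pi$ minimizes $\|p(A)g\|$ over $p\in\mathcal P_d$ with $p(0)=1$. The roots of $\pi$ are the harmonic Ritz values. The ideal GMRES problem [6] minimizes a norm of the matrix $p(A)$ instead. The two problems can have very different answers [17].

Relation (2.1) also gives a *minimum residual projection* for any vector $b$. If $y$ minimizes $\|V_{d+1}^*b-\bar H_dy\|$, then

$$b-AV_dy=(I-P)b, \tag{2.2}$$

with $P$ the orthogonal projector onto $A\mathcal K_d(g)$.

**2.2. Implicitly restarted GMRES.** The GMRES-IR method [12] uses subspaces of a fixed dimension $m$ and restarts with the unwanted harmonic Ritz values as shifts. Each of its subspaces has the form $\mathcal K_m(\Psi(A)g)$. Here $\Psi(0)=1$, and the roots of $\Psi$ are the shifts applied so far. The residual is $\pi(A)\Psi(A)g$ with $\pi\in\mathcal P_m$. The degree of $\pi\Psi$ is at most the total number of matrix-vector products.

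**2.3. Pseudospectra.** Let $\Lambda_\varepsilon(A)=\{z:\sigma_{\min}(A-zI)\le\varepsilon\}$. This is the union of the spectra of $A+E$ over complex $E$ with $\|E\|\le\varepsilon$. Let $L_\varepsilon$ be the length of its boundary. The Cauchy integral formula gives the standard bound [19]

$$\|p(A+E)\|\le\frac{L_\varepsilon}{2\pi(\varepsilon-\|E\|)}\max_{\Lambda_\varepsilon(A)}|p|,\qquad \|E\|<\varepsilon. \tag{2.3}$$

The boundary lies on a bounded algebraic curve of degree $2n$, so Crofton's formula gives $L_\varepsilon\le2\pi n(\|A\|+\varepsilon)$.

For the rectangular Hessenberg matrix, define

$$\Lambda_\varepsilon(\bar H_d)=\{z:\ \|(A-zI)x\|\le\varepsilon\|x\|\ \text{ for some nonzero } x\in\mathcal K_d(g)\}.$$

By (2.1), this set is determined by $\bar H_d$. It is contained in $\Lambda_\varepsilon(A)$ [18, 20], and it may be empty.

## 3. Reusing the GMRES polynomial.

Nachtigal, Reichel, and Trefethen [14] apply the GMRES polynomial repeatedly in a Richardson iteration. Joubert [7] and Loe and Morgan [11] use GMRES to build polynomial preconditioners, and a random starting vector is recommended in [11]. Embree, Henningsen, Jackson, and Morgan [4] use the polynomial to approximate $A^{-1}$.

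The usual justification is through eigenvectors. If $A=ZDZ^{-1}$ with $D$ diagonal, and $c=Z^{-1}g$, then

$$\|p(A)\|\le\frac{\|Z\|\,\|Z^{-1}\|^2}{\min_i|c_i|}\,\|p(A)g\|.$$

See [4] for bounds of this kind. The factor can be arbitrarily large for matrices of fixed order and condition number. There are also general results on fitting a matrix from a linear family by using random vectors [1]. In those, the number of vectors grows with the dimension of the family.

Combining a polynomial with a projection is not itself new. Simoncini and Gallopoulos [16] project over the Krylov subspace of a seed system and also use Richardson steps. Morgan and Wilcox [13] alternate GMRES with projections over approximate eigenvectors. The contribution here is the proof that one random seed makes the combination reliable for an arbitrary matrix.

## 4. The polynomial followed by a projection.

The proof of (1.1) uses the fact that a Krylov subspace depends polynomially on its starting vector. At a random starting vector, it therefore cannot be very sensitive to changes in that vector. We first make this precise.

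**4.1. Derivatives at a random point.** The first lemma uses the classical argument for Kolmogorov's weak type inequality.

LEMMA 4.1. *Let $f(\theta)$ be a homogeneous polynomial of degree $d$ in $\cos\theta$ and $\sin\theta$, with complex coefficients. If $\theta$ is uniform on $[0,2\pi]$, then for $t>0$,*

$$\Pr\{|f'(\theta)|>t|f(\theta)|\}\le 9d/t.$$

*Proof.* We may assume that $f\not\equiv0$ and $t\ge9d$. Write $f(\theta)=e^{-id\theta}Q(\zeta)$, where $\zeta=e^{2i\theta}$ and $Q\in\mathcal P_d$ has roots $\zeta_j$. Define

$$G_1(\zeta)=\sum_{|\zeta_j|\ge1}\frac1{1-\zeta/\zeta_j},\qquad G_2(\zeta)=\sum_{|\zeta_j|<1}\frac1{1-\bar\zeta_j\zeta}.$$

Both have nonnegative real part in the unit disk, and $G_1(0)+G_2(0)\le d$. On the unit circle,

$$\frac{f'}{f}=-id+2i\sum_j\frac{\zeta}{\zeta-\zeta_j}=i\,(2G_1(0)-d)+2i\,(\overline{G_2}-G_1).$$

Thus $|f'/f|\le d+2|G_1|+2|G_2|$.

Let $G$ be either function, and let $s>0$. The real part of $G/(G+s)$ is bounded, harmonic, and nonnegative. It is at least $1/2$ where $|G|\ge s$. By the mean value property, $\Pr\{|G|\ge s\}\le2G(0)/s$. With $s=(t-d)/4$, the probability in the lemma is at most $8d/(t-d)\le9d/t$. ∎

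The next lemma is a vector form of an anticoncentration inequality. The scalar case, with a weaker dependence on the degree, and the rotation argument are used by Kane [8].

LEMMA 4.2. *Let $\omega(x)$ be a vector whose entries are homogeneous polynomials of degree $d$ in $x$, and let $\omega'(x)$ be its Jacobian matrix. Then*

$$\Pr\{\|\omega'(g)\|_F>t\|\omega(g)\|\}\le192\,d/t.$$

*Proof.* Let $h$ be an independent copy of $g$. Suppose first that $\omega$ is scalar. For each $\theta$, the pair $(g\cos\theta+h\sin\theta,\ -g\sin\theta+h\cos\theta)$ has the distribution of $(g,h)$. Apply Lemma 4.1 to $f(\theta)=\omega(g\cos\theta+h\sin\theta)$ and average over $g$ and $h$. This gives

$$\Pr\{|\omega'(g)h|>t|\omega(g)|\}\le9d/t.$$

For a vector $\omega$, let $\xi$ be an independent complex Gaussian vector. If $a$ and $b$ are unit vectors, the joint distribution of $|\xi^*a|$ and $|\xi^*b|$ is symmetric. Hence for any $a$ and $b$ with $\|a\|>t\|b\|$, we have $|\xi^*a|>t|\xi^*b|$ with probability at least $1/2$. Applying the scalar case to $\xi^*\omega$ gives

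$$\Pr\{\|\omega'(g)h\|>t\|\omega(g)\|\}\le18d/t. \tag{4.1}$$

Finally, $\mathbb E\|Dh\|^4\le3\|D\|_F^4$ for any fixed matrix $D$. By the Paley–Zygmund inequality, $\|Dh\|\ge\|D\|_F/2$ with probability at least $3/16$. Use this with $D=\omega'(g)$, and use (4.1) with $t/2$ in place of $t$. The resulting bound is $(16/3)(36d/t)=192d/t$. ∎

**4.2. The error lies near the Krylov subspace.** We use exterior products with their usual Euclidean norm. The entries of $x_1\wedge\cdots\wedge x_k$ are the $k\times k$ minors of $[x_1,\ldots,x_k]$. Two standard facts are needed. For any vector $x$ and any element $\xi$ of an exterior power,

$$\|x\wedge\xi\|\le\|x\|\,\|\xi\|. \tag{4.2}$$

If $\omega=x_1\wedge\cdots\wedge x_k$ and $P$ projects orthogonally onto the span of the $x_j$, then

$$\|x\wedge\omega\|=\|(I-P)x\|\,\|\omega\|. \tag{4.3}$$

We give the result for a general linear family, since this is needed for restarting. The special case $Fg=0$ is a classical observation about spaces of matrices of bounded rank; see Flanders [5].

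THEOREM 4.3. *Let $B_0,B_1,\ldots,B_d$ be fixed $n\times n$ matrices, and let $P$ be the orthogonal projector onto $Span\{B_1g,\ldots,B_dg\}$. With probability at least $1-\delta$, every $F\in Span\{B_0,B_1,\ldots,B_d\}$ satisfies*

$$\|(I-P)F\|_F\le\frac{800(d+1)}{\delta}\,\|Fg\|.$$

*Proof.* Let $k$ be the largest dimension of $Span\{B_1x,\ldots,B_dx\}$ over all $x$. Renumber so that

$$\omega(x)=B_1x\wedge\cdots\wedge B_kx$$

is not identically zero, with $\omega=1$ if $k=0$. By the choice of $k$, we have $B_jx\wedge\omega(x)=0$ for all $x$ and all $j\ge1$. Almost surely $\omega(g)\ne0$, and then $B_1g,\ldots,B_kg$ span the range of $P$.

Let $\tilde\omega(x)=B_0x\wedge\omega(x)$ and $t=384(d+1)/\delta$. Both $\omega$ and $\tilde\omega$ are homogeneous of degree at most $d+1$. By Lemma 4.2, with probability at least $1-\delta$,

$$\|\omega'(g)\|_F\le t\|\omega(g)\|,\qquad\|\tilde\omega'(g)\|_F\le t\|\tilde\omega(g)\|. \tag{4.4}$$

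This event does not involve $F$. Fix a $g$ for which it holds.

Now take any $F=\alpha B_0+\sum_{j\ge1}c_jB_j$. For all $x$,

$$Fx\wedge\omega(x)=\alpha\,\tilde\omega(x). \tag{4.5}$$

Differentiating with respect to $x_i$ at $x=g$ gives

$$Fe_i\wedge\omega(g)=\alpha\,\partial_i\tilde\omega(g)-Fg\wedge\partial_i\omega(g).$$

Take the square root of the sum of the squared norms over $i$. Using (4.2), (4.3), and (4.4),

$$\begin{aligned}\|(I-P)F\|_F\,\|\omega(g)\|&\le|\alpha|\,\|\tilde\omega'(g)\|_F+\|Fg\|\,\|\omega'(g)\|_F\\ &\le t\,|\alpha|\,\|\tilde\omega(g)\|+t\,\|Fg\|\,\|\omega(g)\|.\end{aligned}$$

By (4.5) and (4.2), $|\alpha|\,\|\tilde\omega(g)\|\le\|Fg\|\,\|\omega(g)\|$. Therefore $\|(I-P)F\|_F\le2t\|Fg\|$, which proves the theorem. ∎

Taking $B_j=A^j$ gives (1.1). The polynomial there may depend on $g$ in any way. The corresponding algorithm follows.

**GMRES polynomial with projection.**

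(1) *Seed:* Draw $g$ and apply $d$ steps of GMRES. Save $V_{d+1}$, $\bar H_d$, and the roots $\theta_i$ of $\pi$.

(2) *Apply the polynomial:* For a right-hand side $b$, let $x=0$ and $w=b$. For each root, replace $x$ by $x+w/\theta_i$ and then $w$ by $w-Aw/\theta_i$.

(3) *Project:* Find $y$ minimizing $\|V_{d+1}^*w-\bar H_dy\|$, and return $x+V_dy$.

Step 1 is done once. Steps 2 and 3 are linear in $b$, so the output is $Mb$ for a matrix $M$.

THEOREM 4.4. *Let $A$ be any nonsingular matrix, and let $r$ be the GMRES residual in step 1. With probability at least $1-\delta$,*

$$\|I-AM\|_F\le\frac{800(d+1)}{\delta}\,\|r\|. \tag{4.6}$$

*With probability at least $1-2\delta$,*

$$\|I-AM\|_F\le\frac{800(d+1)}{\delta^{3/2}}\min_{p\in\mathcal P_d,\ p(0)=1}\|p(A)\|_F.$$

*Proof.* Step 2 ends with $w=b-Ax=\pi(A)b$. By (2.2), $I-AM=(I-P)\pi(A)$, so (4.6) follows from (1.1). Let $p_*$ attain the minimum in the second bound. It does not depend on $g$, and $\|r\|\le\|p_*(A)g\|$. By Markov's inequality, this is at most $\|p_*(A)\|_F/\sqrt\delta$ with probability at least $1-\delta$. ∎

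Since $\|g\|$ is about $\sqrt n=\|I\|_F$, bound (4.6) compares the relative residual of the inverse with the relative residual of the seed system. No factor involving $n$ is lost.

Suppose (4.6) holds and its right-hand side is $\rho<1$. Repeating steps 2 and 3 then reduces any residual by at least the factor $\rho$ each time. The same is true of restarted GMRES($d$) augmented with $\mathcal K_d(g)$, because its subspace contains the correction given by $M$.

Table 1 has the leading costs for each later right-hand side. The last column applies to the polynomials of section 5.

TABLE 1. *Approximate costs for one later right-hand side.*

| | GMRES, $d$ steps | polynomial and projection | polynomial alone |
|---|---|---|---|
| matrix-vector products | $d$ | $d$ | $d$ |
| inner products | $d^2/2$ | $d$ | $0$ |
| vector updates | $d^2/2$ | $3d$ | $2d$ |
| stored vectors | $d$ | $d$ | $3$ |

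**4.3. Smaller subspaces.** A restarted method does not keep the whole Krylov subspace. However, its shifts and approximate eigenvectors can be used with a fresh random vector. Then only a small subspace is needed, and the factor does not depend on the total degree.

COROLLARY 4.5. *Let a polynomial $\Psi$ with $\Psi(0)=1$ and a subspace $\mathcal Y$ be chosen independently of $g$. Let $s=\Psi(A)g$, and let $P$ project orthogonally onto $A(\mathcal K_m(s)+\mathcal Y)$. Write the minimum residual as $r=(I-P)s=\pi(A)s-Ay$, with $\pi\in\mathcal P_m$, $\pi(0)=1$, and $y\in\mathcal Y$. With probability at least $1-\delta$,*

$$\|(I-P)\pi(A)\Psi(A)\|_F\le\frac{800(m+1)}{\delta}\,\|r\|.$$

*Proof.* Let $Q$ project orthogonally onto $A\mathcal Y$. Apply Theorem 4.3 with $B_j=(I-Q)A^j\Psi(A)$ for $0\le j\le m$, and call its projector $P'$. Then $I-P=(I-P')(I-Q)$. Also $F=(I-Q)\pi(A)\Psi(A)$ satisfies $Fg=r$. ∎

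So one additional run both builds an approximate inverse from the output of GMRES-IR and certifies it. The corollary does not assert that the new residual will be small.

Another way to reduce the number of directions needing correction is to fit one polynomial to several vectors.

COROLLARY 4.6. *Let $G$ have $\ell$ independent standard Gaussian columns. With probability at least $1-\delta$, for every $p\in\mathcal P_d$, at most $d/\ell$ singular values of $p(A)$ exceed $800(d+1)\|p(A)G\|_F/\delta$.*

*Proof.* Apply (1.1) to $I_\ell\otimes A$, with the columns of $G$ stacked into one vector. The projector has rank at most $d$, so at most $d$ singular values of $I_\ell\otimes p(A)$ exceed the bound. Each singular value of $p(A)$ occurs $\ell$ times. ∎

## 5. The polynomial without a projection.

For preconditioning, it is desirable to have no stored subspace and no inner products. We give two approaches. The first keeps the polynomial and doubles the degree. The second keeps the degree and changes the polynomial.

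**5.1. Applying the polynomial twice.** Inequality (1.1) says that $p(A)b$ is close to a vector $q(A)g$. Polynomials in $A$ commute, so a second application of $p(A)$ takes this vector to $q(A)p(A)g$. This suggests that $p(A)^2$ is small. To prove it, we must control the size of $q(A)$.

THEOREM 5.1. *With probability at least $1-\delta$, every $p\in\mathcal P_d$ satisfies*

$$\|p(A)^2\|_F\le\frac{400(d+1)^2}{\delta}\,\|p(A)\|_F\,\|p(A)g\|.$$

*Proof.* Let $B_1,\ldots,B_\nu$ be a basis for $\mathcal L=\{p(A):p\in\mathcal P_d\}$ that is orthonormal in the Frobenius inner product. Here $\nu\le d+1$. Let $W(x)=[B_1x,\ldots,B_\nu x]$, and let $\Omega_k(x)$ be the vector of its $k\times k$ minors. Put $t=96(d+1)(d+2)/\delta$. By Lemma 4.2 and a union bound, with probability at least $1-\delta$,

$$\|\Omega_k'(g)\|_F\le t\,\|\Omega_k(g)\|,\qquad k=1,\ldots,\nu. \tag{5.1}$$

For $\tau>0$, let $\omega_\tau(x)$ be the exterior product of the columns of

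$$W_\tau(x)=\begin{bmatrix}W(x)\\ \tau I\end{bmatrix}.$$

Up to signs, its entries are $\tau^\nu$ and the entries of $\tau^{\nu-k}\Omega_k(x)$ for $1\le k\le\nu$. So (5.1) gives $\|\omega_\tau'(g)\|_F\le t\|\omega_\tau(g)\|$ for all $\tau$ at once.

Let $F=\sum c_jB_j$ be nonzero, so that $\|c\|=\|F\|_F$. Differentiating the identity $W_\tau(x)c\wedge\omega_\tau(x)=0$ gives

$$\begin{bmatrix}Fe_i\\0\end{bmatrix}\wedge\omega_\tau(g)=-\begin{bmatrix}Fg\\ \tau c\end{bmatrix}\wedge\partial_i\omega_\tau(g).$$

By (4.2) and (4.3), this bounds the distance from the vector on the left to the range of $W_\tau(g)$. Hence there are $Q_i\in\mathcal L$ with

$$\sum_i\left(\|Fe_i-Q_ig\|^2+\tau^2\|Q_i\|_F^2\right)\le t^2\left(\|Fg\|^2+\tau^2\|F\|_F^2\right). \tag{5.2}$$

Choose $\tau>\|Fg\|/\|F\|_F$. Since $F$ and $Q_i$ commute, $F^2e_i=Q_iFg+F(Fe_i-Q_ig)$. Therefore

$$\|F^2e_i\|\le\|F\|_F\left(\tau\|Q_i\|_F+\|Fe_i-Q_ig\|\right).$$

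Squaring, summing, and using (5.2) gives $\|F^2\|_F\le2t\tau\|F\|_F^2$. Now let $\tau$ decrease to $\|Fg\|/\|F\|_F$. ∎

The theorem applies directly to the GMRES-IR polynomial $\pi\Psi$, with $d$ a preset limit on the number of matrix-vector products. The Richardson iteration built from it converges for every right-hand side whenever the bound in the theorem is below one. This allows $\|p(A)\|_F$ to be very large. That norm can be estimated with a fresh random vector.

**5.2. Changing the polynomial.** Fix $\varepsilon>0$. For $p\in\mathcal P_d$, define

$$N(p)=\max\Big\{\|p(A)v_1\|,\ \max_{\Lambda_\varepsilon(\bar H_d)}|p|\Big\},$$

where a maximum over the empty set is zero. Both terms are determined by $\bar H_d$. GMRES minimizes only the first. We will show that together they control $p$ on a pseudospectrum of $A$ itself. Let

$$\gamma=\frac{\delta}{2(d+1)\sqrt n},\qquad\eta=\frac{\gamma\varepsilon}{2},\qquad K=\frac{3(d+1)}{\gamma}. \tag{5.3}$$

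LEMMA 5.2. *Suppose a unit vector $y$ satisfies $\|y^*(A-zI)\|\le\eta$ and $|y^*v_1|\ge\gamma$. Then $|p(z)|\le(3/\gamma)N(p)$ for every $p\in\mathcal P_d$.*

*Proof.* This is immediate if $z\in\Lambda_\varepsilon(\bar H_d)$, so suppose otherwise. Write $p(\lambda)=p(z)+(\lambda-z)q(\lambda)$, and let $x=q(A)v_1\in\mathcal K_d(g)$. Then

$$p(z)v_1=p(A)v_1-(A-zI)x. \tag{5.4}$$

It follows that $\varepsilon\|x\|\le\|(A-zI)x\|\le|p(z)|+\|p(A)v_1\|$. Multiplying (5.4) by $y^*$ gives

$$\gamma|p(z)|\le\|p(A)v_1\|+\eta\|x\|\le\left(1+\frac\gamma2\right)\|p(A)v_1\|+\frac\gamma2|p(z)|.$$

Since $\gamma\le1$, the result follows. ∎

The condition on $y^*v_1$ may fail at some points of the pseudospectrum. But it is needed at only $d+1$ of them.

THEOREM 5.3. *With the constants in* (5.3), *with probability at least $1-\delta$ every $p\in\mathcal P_d$ satisfies*

$$\max_{\Lambda_\eta(A)}|p|\le K\,N(p).$$

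*Proof.* Choose Fekete points $z_0,\ldots,z_d$ for $\Lambda_\eta(A)$, that is, points maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials have modulus at most one on this set. Hence

$$\max_{\Lambda_\eta(A)}|p|\le\sum_{j=0}^d|p(z_j)|.$$

For each $j$, choose a unit vector $y_j$ with $\|y_j^*(A-z_jI)\|\le\eta$. These choices do not depend on $g$.

The vector $v_1$ is uniform on the real or complex unit sphere. In the complex case, $\Pr\{|y_j^*v_1|<\gamma\}\le n\gamma^2$. In the real case, the real or imaginary part of $y_j$ has norm at least $1/\sqrt2$. Also a coordinate of $v_1$ has modulus below $s$ with probability at most $s\sqrt{2n/\pi}$. So in both cases

$$\Pr\{|y_j^*v_1|<\gamma\}\le2\gamma\sqrt n=\frac{\delta}{d+1}.$$

With probability at least $1-\delta$, Lemma 5.2 applies at all of the $z_j$. ∎

Let $\hat\pi$ minimize $N(p)$ over $p\in\mathcal P_d$ with $p(0)=1$. This is a convex problem in $d$ unknowns. It needs no further matrix-vector products and no vectors of length $n$.

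COROLLARY 5.4. *With probability at least $1-\delta$,*

$$\max_{\|E\|\le\eta/2}\|\hat\pi(A+E)\|\le\frac{KL_\eta}{\pi\eta}\ \min_{p\in\mathcal P_d,\ p(0)=1}\ \max_{\|E\|\le\varepsilon}\|p(A+E)\|.$$

*The factor is at most $2nK(1+\|A\|/\eta)$.*

*Proof.* Every point of $\Lambda_\varepsilon(\bar H_d)$ is an eigenvalue of some $A+E$ with $\|E\|\le\varepsilon$. Thus for each admissible $p$,

$$N(\hat\pi)\le N(p)\le\max_{\|E\|\le\varepsilon}\|p(A+E)\|.$$

Now use Theorem 5.3 and (2.3) with $\eta$ in place of $\varepsilon$. The last statement follows from the bound on $L_\eta$ in section 2.3. ∎

## 6. An example.

The matrix in this section is well conditioned and has a positive definite Hermitian part. The GMRES residual and the ideal GMRES value are both exponentially small. Nevertheless, the GMRES polynomial is exponentially large.

*Example 6.1.* Let $J$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. Let $a=0.9$, $A=(I-aJ)^{-1}$, and $d=n-1$. The condition number is at most 19, and $\|(I-A)^d\|_F=0.9^d$.

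PROPOSITION 6.2. *For Example* 6.1, *there are absolute constants $c,C>0$ such that for all large $n$, with probability at least $c$,*

$$\|r\|\le C\,4^{-d},\qquad\|\pi(A)(I-P)\|\ge c\,(1.08)^d,\qquad\|(I-P)\pi(A)\|\ge c\,d\,\|r\|.$$

*Proof.* Identify a vector $x$ with the polynomial $x(z)=\sum_{j=0}^{d}x_jz^j$. Then $A$ is multiplication by $(1-az)^{-1}$ modulo $z^n$. The event

$$|g_0+0.2|+\tfrac12|g_1-1|+\sum_{j\ge2}2^{-j}|g_j|<0.01$$

has probability bounded below independently of $n$. On this event, Rouché's theorem shows that $g(z)$ has exactly one zero $z_0$ in $|z|\le1/2$, and $|z_0-0.2|<0.01$. Write $g(z)=(z-z_0)u(z)$. By the maximum principle, $u$ and $1/u$ are bounded in that disk by an absolute constant. Below, $\asymp$ means equality up to absolute constant factors.

Let $w(z)=1-1/(az)$ and $w_0=w(z_0)$. Then $|w_0|>4.2$, while $|w|<3.3$ on $|z|=1/2$. Define the linear functional

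$$\phi(x)=\frac1{2\pi i}\oint\frac{w(z)^d\,x(z)}{z\,g(z)}\,dz,$$

with the integral over a small circle about zero. It depends only on $x$ modulo $z^n$. For $p\in\mathcal P_d$, the value $\phi(p(A)g)$ is $(-a)^{-d}$ times the coefficient of $z^d$ in $\sum_jp_j(1-az)^{d-j}$. So $\phi(p(A)g)=p(0)$.

Because $g_0\neq0$, the map $p\mapsto p(A)g$ takes $\mathcal P_d$ onto $\mathbb C^n$. Hence the range of $P$ is the kernel of $\phi$, and $r$ is the shortest vector with $\phi(r)=1$. In particular,

$$\|r\|=1/\|\phi\|,\qquad\|(I-P)x\|=|\phi(x)|\,\|r\|. \tag{6.1}$$

Moving the contour to $|z|=1/2$ gives

$$\phi(x)=-\frac{w_0^d\,x(z_0)}{z_0u(z_0)}+O(3.3^d\|x\|).$$

Therefore $\|r\|\asymp|w_0|^{-d}$, which is the first claim. Taking $x=r$ also gives $|r(z_0)|\asymp\|r\|$.

The matrix $\pi(A)$ is multiplication by $r/g$. Let $x=r/\|r\|$, so that $(I-P)x=x$ and $|x(z_0)|\asymp1$. The last entry of $\pi(A)x$ is

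$$\frac1{2\pi i}\oint\frac{r(z)x(z)}{z^ng(z)}\,dz=-\frac{r(z_0)x(z_0)}{z_0^n\,u(z_0)}+O(2^d\|r\|).$$

Its modulus is of the order $|w_0z_0|^{-d}=|z_0-1/a|^{-d}\ge(1.08)^d$. This is the second claim.

Finally, the integrand for $\phi(r/g)$ has a double pole at $z_0$. Its residue gives

$$\phi(r/g)=-\frac{d\,w_0^{d-1}w'(z_0)\,r(z_0)}{z_0\,u(z_0)^2}+O(|w_0|^d\|r\|).$$

So $|\phi(r/g)|\asymp d$. The first column of $\pi(A)$ is $r/g$ modulo $z^n$, and (6.1) gives the third claim. ∎

Thus the projection cannot be dropped from Theorem 4.4. For a single pass, it also cannot be done before the polynomial instead of after. The third claim shows that the growth in $d$ is the best possible for small fixed $\delta$.

## 7. Eigenvalue problems.

Many hybrid methods first estimate a region containing the spectrum and then choose a polynomial for that region. Ritz values need not enclose such a region, and $\Lambda_\varepsilon(\bar H_d)$ is only an estimate from the inside. For symmetric matrices, random starting vectors give probabilistic bounds from the outside [3, 10]. Theorem 5.3 gives such a bound for an arbitrary matrix. Define

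$$\mathcal Z=\{z:\ |p(z)|\le K\,N(p)\ \text{ for all }p\in\mathcal P_d\}.$$

This set is determined by $\bar H_d$ and the chosen parameters.

THEOREM 7.1. *With the constants in* (5.3), *$\Lambda_\eta(A)\subset\mathcal Z$ with probability at least $1-\delta$. Also, for every $q\in\mathcal P_k$ with $1\le k\le d$,*

$$\sup_{\mathcal Z}|q|\le\left(\frac{KL_\varepsilon}{2\pi\varepsilon}\right)^{1/\lfloor d/k\rfloor}\max_{\Lambda_\varepsilon(A)}|q|.$$

*Proof.* The inclusion is Theorem 5.3. Let $j=\lfloor d/k\rfloor$. Taking $p=1$ in (2.3) shows that $L_\varepsilon\ge2\pi\varepsilon$. So (2.3) and $\Lambda_\varepsilon(\bar H_d)\subset\Lambda_\varepsilon(A)$ give

$$N(q^j)\le\frac{L_\varepsilon}{2\pi\varepsilon}\max_{\Lambda_\varepsilon(A)}|q|^j.$$

For $z\in\mathcal Z$, we have $|q(z)|^j\le KN(q^j)$. Take $j$th roots. ∎

The factor is close to one once $d/k$ is a large multiple of $\log(KL_\varepsilon/\varepsilon)$. So a preconditioning polynomial of degree $k$ can be chosen by minimizing over $\mathcal Z$, after an Arnoldi run that is longer than $k$ by a logarithmic factor. Its maximum on $\Lambda_\eta(A)$ is then nearly as small as the best possible maximum on $\Lambda_\varepsilon(A)$.

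The choice $q(z)=z$ gives an estimate of the spectral radius. The radius of $\mathcal Z$ is at least the $\eta$-pseudospectral radius of $A$, with probability at least $1-\delta$. It is at most $(KL_\varepsilon/2\pi\varepsilon)^{1/d}$ times the $\varepsilon$-pseudospectral radius.

## 8. Conclusion.

One GMRES solve with a Gaussian right-hand side gives, with high probability, an approximate inverse of any nonsingular matrix. The polynomial alone can fail badly, but its error is concentrated in the Krylov subspace, and one projection removes it. The loss relative to the seed residual is linear in the number of steps and does not depend on nonnormality. Without the subspace, the polynomial can be applied twice if it is not too large, or it can be chosen with the help of a pseudospectrum of the Hessenberg matrix.

Several questions remain. We have not analyzed rounding errors. When $\pi(A)$ is large, the projection removes a large vector and cancellation is to be expected. Stability control such as that in [2] would need to be combined with it. The numerical constants have not been optimized, and we have not studied how best to solve the convex problem in section 5.2. It is also open whether the vectors retained by GMRES-IR, or by its thick restarted version [9], can replace the fresh run in Corollary 4.5.

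## REFERENCES

[1] N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco, and D. Persson, *Query efficient structured matrix learning*, preprint, 2025.

[2] M. Embree, J. A. Loe, and R. B. Morgan, *Polynomial preconditioned Arnoldi*, arXiv:1806.08020, 2018.

[3] J. L. M. van Dorsselaer, M. E. Hochstenbach, and H. A. van der Vorst, *Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 837–852.

[4] M. Embree, J. A. Henningsen, J. Jackson, and R. B. Morgan, *Polynomial approximation to the inverse of a large matrix*, arXiv:2502.18317, 2025.

[5] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

[6] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

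[7] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[8] D. M. Kane, *The correct exponent for the Gotsman–Linial conjecture*, Comput. Complexity, 23 (2014), pp. 151–175.

[9] R. B. Morgan, *GMRES with deflated restarting*, SIAM J. Sci. Comput., 24 (2002), pp. 20–37.

[10] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[11] J. A. Loe and R. B. Morgan, *Toward efficient polynomial preconditioning for GMRES*, arXiv:1911.07065, 2019.

[12] R. B. Morgan, *Implicitly restarted GMRES and Arnoldi methods for nonsymmetric systems of equations*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1112–1135.

[13] R. B. Morgan and W. Wilcox, *Deflated iterative methods for linear equations with multiple right-hand sides*, arXiv:math-ph/0405053, 2004.

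[14] N. M. Nachtigal, L. Reichel, and L. N. Trefethen, *A hybrid GMRES algorithm for nonsymmetric linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 796–825.

[15] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[16] V. Simoncini and E. Gallopoulos, *An iterative method for nonsymmetric systems with multiple right-hand sides*, SIAM J. Sci. Comput., 16 (1995), pp. 917–933.

[17] K.-C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.

[18] K.-C. Toh and L. N. Trefethen, *Calculation of pseudospectra by the Arnoldi iteration*, SIAM J. Sci. Comput., 17 (1996), pp. 1–15.

[19] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, NJ, 2005.

[20] T. G. Wright and L. N. Trefethen, *Large-scale computation of pseudospectra using ARPACK and eigs*, SIAM J. Sci. Comput., 23 (2001), pp. 591–605.
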